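\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cobs}{C^{\mathrm{obs}}}
\newcommand{\statement}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$}

\title{A Short Proof of the Exact-Recovery Threshold in\\
Incomplete Binary Latent Class Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent class analysis sorts subjects into groups from their answers, many of
which may be missing. Wang, Li, and Xu showed that a cross-fitted spectral and
likelihood estimator recovers all $n$ labels when the observed Chernoff
information exceeds $\log n$ by a fixed relative margin, and that no estimator
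does so uniformly when it falls short by such a margin. We give a simpler
proof for the same estimator, under the same assumptions and with the same
error bound. For the upper bound, we regard the square root of a fitted
response distribution as a normalized vector of square-root counts. This gives
its Hellinger error directly, and one scalar inequality converts that error
into a loss in the Chernoff exponent. No sets of poorly estimated items have to
be defined or counted. For the lower bound, we discard the class-size
constraint at the cost of a factor $n+1$, after which the success bound
factorizes over subjects. This replaces an argument with two asymptotic regimes
by one inequality that holds at every sample size.
\end{abstract}

\noindent\textbf{Keywords:} Latent class analysis; Exact recovery; Chernoff
information; Hellinger distance; Missing data

\section{Introduction}

A questionnaire or test seldom yields an answer from every subject on every
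item. An analyst who wants to sort the subjects into latent classes must then
learn the class response profiles and assign the labels from the same
incomplete records. For binary responses missing completely at random,
\citet[Theorem~3]{WangLiXu2026} determine when all $n$ labels can be recovered.
To first order the boundary is $\Cobs_*=\log n$, where $\Cobs_*$ is the
smallest Chernoff information between the observed response distributions of
two classes. We give a simpler proof of their theorem, including its
quantitative error bound.

Results of this type are familiar in network clustering.
\citet{AbbeBandeiraHall2016} and \citet{AbbeSandon2015} locate exact-recovery
thresholds in stochastic block models. \citet{GaoEtAl2017} refine a spectral
partition by local likelihood updates, and \citet{LeiZhu2017} carry out the
refinement on a split sample. For latent class models with complete responses,
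\citet{LyuGu2025} show that one likelihood update attains the minimax
exponential rate when the response probabilities stay away from zero and one.
The theorem considered here also covers missing and sparse responses. Near its
threshold an item has only order $\log n$ observed successes per class, so some
fitted probabilities can be wrong by a large factor.

The proof of \citet{WangLiXu2026}, the only one we know, handles these errors
by counting the affected items. It sets aside items with small denominators,
bounds the Euclidean and coordinatewise behavior of the estimates on the rest,
and deduces a Hellinger bound. It then divides the items into four sets and
estimates a fractional likelihood moment on each. Its converse bounds the
probabilities of strict likelihood reversals in both directions and exchanges
two labels. A second prior covers bounded information, and a subsequence
argument joins the two cases. Our comparison is with the account in their
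Section~3.2 and Appendix~B.4, which refers to an online supplement for several
derivations. We have not seen that supplement.

Three observations replace these steps. First, the square root of a fitted
response distribution is the vector of square-root counts scaled to unit
length. The error of this scaling can be bounded by dividing by the
\emph{expected} count, so small observed denominators need no treatment
(Lemma~2). Second, one scalar inequality bounds the fractional moment of every
item by its Hellinger error, however poor the estimate is (Lemma~3). Third,
below the threshold the chance of classifying independent labels correctly is
so small that it absorbs the polynomial cost of fixing the class sizes. The
converse then needs only the overlap of two row distributions, which Jensen's
inequality bounds from below.

We keep the order of the original upper bound: initialize, estimate profiles,
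align the folds, and apply Markov's inequality. We also take from
\citet{WangLiXu2026} the use of an operator norm to control data-dependent
groups, the treatment of restarts and fold alignment, and the lower bound on
smoothed probabilities. The initialization follows the low-rank argument of
\citet{LofflerZhangZhou2021}. The normalization inequality goes back to
\citet{MasseraSchaffer1958}, and Lemma~3 is in the spirit of the comparisons
between likelihood ratios and Hellinger distance in \citet{WongShen1995}. The
overlap bound is a version of that of \citet{ShannonEtAl1967}, which
\citet{ZhouLi2018} sharpen. Removing a composition constraint at polynomial
cost is a device from the method of types \citep[Chapter~11]{CoverThomas2006}.
All of these steps are proved below. We quote only three general results,
on sampling without replacement, random matrix norms, and $k$-means seeding,
and state them in Appendix~\ref{app:tools}.

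Section~\ref{sec:model} defines the model, the information, and the estimator.
Section~\ref{sec:theory} states three lemmas and proves the threshold theorem,
and Section~\ref{sec:discussion} discusses the argument.
Appendix~\ref{app:information} proves the information bounds, and
Appendix~\ref{app:lemmas} proves the lemmas.

\section{Model, information, and estimator}
\label{sec:model}

\subsection{Latent class model with missing responses}

There are $n$ subjects with fixed labels $z_i\in\{1,\dots,K\}$ and $J$ items.
The response $X_{ij}\sim\operatorname{Ber}(\theta_{z_ij})$ is seen when
$\Omega_{ij}\sim\operatorname{Ber}(\pi_j)$ equals one, and all these variables
are independent. Let $P_k$ be the law of the observed row
$(\Omega_{ij},\Omega_{ij}X_{ij})_{j\le J}$ in class $k$, and let $n_k$ be the
size of that class. We assume throughout that $K\ge2$ is fixed, $J\asymp n$,
and
\begin{gather*}
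n_k\ge\alpha_{\min}n,\qquad \pi\le\pi_j\le C_\pi\pi,\qquad
\theta_{kj}=\rho q_{kj},\qquad q_-\le q_{kj}\le q_+,\\
\rho q_+\le1-\epsilon_0,\qquad
\sum_j(q_{kj}-q_{\ell j})^2\ge d_0J\quad(k\ne\ell),
\end{gather*}
with fixed positive $\alpha_{\min},C_\pi,q_-,q_+,\epsilon_0,d_0$. The scales
$\pi,\rho>0$ may vary with $n$, and we put
\[
d=d_n=n\pi\rho .
\]
Positive constants $c,C$ may change from line to line and depend only on
quantities declared fixed. The relation $A\asymp B$ means $cB\le A\le CB$.
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the
Frobenius norm.

To treat the two responses $x\in\{0,1\}$ together, write
$p_{kj}(1)=\theta_{kj}$, $p_{kj}(0)=1-\theta_{kj}$, $\rho_1=\rho$, and
$\rho_0=1$. Then
\begin{equation}
p_{kj}(x)\asymp\rho_x,\qquad |p_{kj}(x)-p_{\ell j}(x)|\le C\rho,\qquad
c\rho\le\rho_x\le C,\qquad \rho_0\rho_1=\rho .
\label{eq:scales}
\end{equation}
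The Hellinger distance $h$ is given by
$h^2(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2$. Each item contributes
at most $q_+^2$ to the separation assumption. Hence, if an item set $S$ omits
at most $d_0J/(2q_+^2)$ items, then for $k\ne\ell$,
\begin{equation}
\sum_{j\in S}(\theta_{kj}-\theta_{\ell j})^2\ge cn\rho^2,\qquad
\sum_{j\in S}h^2(\theta_{kj},\theta_{\ell j})\ge cn\rho .
\label{eq:separation}
\end{equation}
The second bound follows from the first because
$h(s,t)\ge|s-t|/(\sqrt s+\sqrt t)$.

\subsection{Observed Chernoff information}

For an ordered pair $k\ne\ell$ and $u\in[0,1]$, set
\[
\psi_j(u)=\log\Bigl\{1-\pi_j+\pi_j\sum_{x}
p_{kj}(x)^{1-u}p_{\ell j}(x)^u\Bigr\},\qquad \psi=\sum_j\psi_j .
\]
The Chernoff information of the pair is
$\Cobs_{k\ell}=-\inf_{0<u<1}\psi(u)$, and
$\Cobs_*=\min_{k\ne\ell}\Cobs_{k\ell}$.

\statement{Proposition 1 (information bounds).}
There is a fixed $\beta\in(0,1/2]$ such that, for all $k\ne\ell$ and every
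value of $d$,
\begin{enumerate}
\item[(a)] $-C\pi\rho\le\psi_j(u)\le0$ for all $j$ and $u\in[0,1]$;
\item[(b)] $\Cobs_{k\ell}\asymp d$, and $\psi$ attains its minimum at some
$u_*\in[\beta,1-\beta]$;
\item[(c)] $\sum_w\min\{P_k(w),P_\ell(w)\}\ge\exp(-\Cobs_{k\ell}-C\sqrt d)$.
\end{enumerate}
All three parts use one bound on $\psi_j''$; see
Appendix~\ref{app:information}.

\subsection{Spectral partition and likelihood refinement}
\label{sec:estimator}

The estimator is Algorithm~1 of \citet{WangLiXu2026} with screening threshold
$\pi/2$. Fix $L\ge2$, $R_0\ge1$, and $\gamma\in[0,1/2]$. Independently of the
data, split the subjects uniformly at random into folds $F_1,\dots,F_L$ of
prescribed, nearly equal sizes. For fold $f$, let $T$ be the complement of
$F_f$ and $m=|T|\asymp n$. Steps 1--3 use only the rows in $T$, and we omit the
fold index when it is clear.

\begin{enumerate}
\item \emph{Screening.} Compute
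\[
\widehat\pi_j=\frac1m\sum_{i\in T}\Omega_{ij},\qquad
\widehat c_j=\frac{1/2+\sum_{i\in T}\Omega_{ij}X_{ij}}
{1+\sum_{i\in T}\Omega_{ij}},\qquad
S=S_f=\{j:\widehat\pi_j\ge\pi/2\}.
\]

\item \emph{Spectral partition.} With
$\mat H=\mat I-\mathbf1\mathbf1^\top/m$ and $\odot$ the entrywise product, form
\[
\widehat{\mat R}=\mat H\bigl[\mat\Omega\odot
(\mat X-\mathbf1\widehat{\mat c}^\top)\bigr]_S
\diag(\widehat\pi_j^{-\gamma})_{j\in S},
\]
where the subscript $S$ selects columns. Let $\mat U\mat\Sigma\mat V^\top$ be
its singular value decomposition truncated at rank $\min\{K-1,|S|,m-1\}$.
Cluster the rows of $\mat U\mat\Sigma$ from $R_0$ independent D-squared starts.
A start draws one row uniformly as a center and draws each of the other $K-1$
centers with probability proportional to the squared distance to the nearest
earlier center, repeating a center if all these distances vanish. Lloyd updates
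follow and do not increase the inertia, that is, the within-group sum of
squares. Keep the partition $G_1,\dots,G_K$ with the least inertia.

\item \emph{Profiles.} Set
\[
\widehat\theta_{kj}=\frac{1/2+\sum_{i\in G_k}\Omega_{ij}X_{ij}}
{1+\sum_{i\in G_k}\Omega_{ij}},\qquad
\widehat\alpha_k=\frac{1/2+|G_k|}{m+K/2},
\]
and write $\widehat p_{kj}(1)=\widehat\theta_{kj}$ and
$\widehat p_{kj}(0)=1-\widehat\theta_{kj}$.

\item \emph{Alignment.} Match the groups of fold $f$ to those of fold 1 by
minimizing the total squared Hellinger distance between matched profiles on
$S_f\cap S_1$.

\item \emph{Assignment.} Give each $i\in F_f$ the aligned label that maximizes
\[
\widehat L_{ik}=\log\widehat\alpha_k+
\sum_{j\in S:\,\Omega_{ij}=1}\log\widehat p_{kj}(X_{ij}).
\]
\end{enumerate}

Ties may be resolved by any fixed rules. The loss $\err$ is the fraction of
incorrect labels, minimized over permutations of $\{1,\dots,K\}$. The procedure
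fails, with loss one, if $m<K$ in some fold or some $S_f\cap S_1$ is empty.

\section{Recovery theory}
\label{sec:theory}

\subsection{Estimates for one training fold}

In this subsection $d\ge a\log n$ for a fixed $a>0$, and $n$ is sufficiently
large. Let $\mathcal T_f$ be the information consisting of the split and the
training rows and seeds of fold $f$. For $x\in\{0,1\}$, define $m\times J$
matrices by
\[
Y^x_{ij}=\mathbf1\{\Omega_{ij}=1,\ X_{ij}=x\},\qquad
\mat E^x=\mat Y^x-\E\mat Y^x,
\]
where the expectation is conditional on the split.

\statement{Lemma 1 (training partition).}
There is an event $\mathcal E_f$, determined by $\mathcal T_f$, with
$P(\mathcal E_f^c)\le Cn^{-2}+Cd^{-R_0/2}$, on which
\begin{equation}
\|\mat E^x\|^2\le Cn\pi\rho_x,\qquad
\max_j\sum_{i\in T}Y^x_{ij}\le Cn\pi\rho_x\quad(x=0,1),\qquad
|S^c|\le C/\pi .
\label{eq:training}
\end{equation}
On this event the groups can be renumbered so that, for every $k$,
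$|G_k|\ge cn$ and at most $Cn/\sqrt d$ members of $G_k$ lie outside class $k$.

\medskip
This numbering names each group after its majority class, so it is determined
by $\mathcal T_f$. We use it from now on. The next two lemmas are
deterministic.

\statement{Lemma 2 (fitted profiles).}
On $\mathcal E_f$, for every class $k$,
\[
\sum_{j=1}^Jh^2(\widehat\theta_{kj},\theta_{kj})\le C/\pi,\qquad
p_{kj}(x)\le Cd\,\widehat p_{kj}(x)\quad\text{for all }j,x .
\]

\statement{Lemma 3 (plug-in inequality).}
Let $u\in[0,1]$ and $\kappa,\lambda\ge1$. If positive numbers
$p,q,\widehat p,\widehat q$ satisfy $\kappa^{-1}\le p/q\le\kappa$ and
$p\le\lambda\widehat p$, then
\[
p\Bigl(\frac{\widehat q}{\widehat p}\Bigr)^u\le p^{1-u}q^u
+4\kappa\bigl(|\widehat p-p|+|\widehat q-q|\bigr)
+8\kappa\lambda^u\Bigl\{\bigl(\sqrt{\widehat p}-\sqrt p\bigr)^2
+\bigl(\sqrt{\widehat q}-\sqrt q\bigr)^2\Bigr\}.
\]

The large factor $\lambda^u$ multiplies only the squared Hellinger error. By
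Lemma~2, the total of that error over items is bounded once it is weighted by
the observation probabilities. Appendix~\ref{app:lemmas} proves the three
lemmas.

\subsection{The sharp threshold}

The following is Theorem~3 of \citet{WangLiXu2026}, with the finite-sample
bound~\eqref{eq:lower} added.

\statement{Theorem 1 (first-order threshold for exact recovery).}
Assume the model of Section~\ref{sec:model}, and take $\beta$ from
Proposition~1.

(a) If $d\ge a\log n$ for a fixed $a>0$, then for all sufficiently large $n$
the estimator of Section~\ref{sec:estimator} satisfies
\begin{equation}
P\{\err>0\}\le Cn^{-2}+CLd^{-R_0/2}
+Cn(K-1)\exp\bigl\{-\Cobs_*+C(\sqrt d+d^{1-\beta})\bigr\}.
\label{eq:upper}
\end{equation}
In particular, $P\{\err=0\}\to1$ if $\Cobs_*\ge(1+\delta)\log n$ for a fixed
$\delta>0$.

(b) Let $\mathcal Z_n$ be the set of label vectors with class sizes
$n_1,\dots,n_K$. With no condition on $d$,
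\begin{equation}
\sup_{\widehat{\mat z}}\inf_{\mat z\in\mathcal Z_n}P_{\mat z}\{\err=0\}
\le K!\,(n+1)\exp\bigl\{-\alpha_{\min}\,n\,e^{-\Cobs_*-C\sqrt d}\bigr\},
\label{eq:lower}
\end{equation}
where the estimators may use the profiles, the observation probabilities, and
the class sizes. The right side tends to zero if
$\Cobs_*\le(1-\delta)\log n$ for a fixed $\delta>0$.

\paragraph{Proof of Theorem 1(a).}
Suppose first that every $\mathcal E_f$ occurs. Then $S_f\cap S_1$ omits at
most $C/\pi=Cn\rho/d=o(n)$ items, so the procedure does not fail. Apply the
triangle inequality to the metric $(\sum_{j\in S_f\cap S_1}h^2)^{1/2}$. By
Lemma~2, fitted profiles of folds $f$ and 1 with the same number are at
distance at most $C/\sqrt\pi=o(\sqrt{n\rho})$. By Lemma~2 and
\eqref{eq:separation}, those with different numbers are at distance at least
$c\sqrt{n\rho}$. Step~4 therefore matches equal numbers. Consequently $\err>0$
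requires $\widehat L_{i\ell}\ge\widehat L_{iz_i}$ for some subject $i$ and some
$\ell\ne z_i$.

Now fix $f$, condition on $\mathcal T_f$ alone, and suppose that
$\mathcal E_f$ occurs. A subject $i\in F_f$ of class $k$ still has row law
$P_k$. Fix $\ell\ne k$ and let $u=u_*$ for this pair. Since
$\widehat\alpha_k\ge c$, Markov's inequality gives
\begin{equation}
P\{\widehat L_{i\ell}\ge\widehat L_{ik}\mid\mathcal T_f\}
\le C\prod_{j\in S}\Phi_j,\qquad
\Phi_j=1-\pi_j+\pi_j\sum_xp_{kj}(x)
\Bigl\{\frac{\widehat p_{\ell j}(x)}{\widehat p_{kj}(x)}\Bigr\}^u .
\label{eq:markov}
\end{equation}
Put $h_j=h(\widehat\theta_{kj},\theta_{kj})
+h(\widehat\theta_{\ell j},\theta_{\ell j})$, so that $\sum_jh_j^2\le C/\pi$
by Lemma~2. For both values of $x$,
\[
|\widehat p_{kj}(x)-p_{kj}(x)|=|\widehat\theta_{kj}-\theta_{kj}|
\le2\sqrt{\theta_{kj}}\,h_j+h_j^2,
\]
and likewise for $\ell$. Lemma~3 with $\kappa=C$ and $\lambda=Cd$ thus yields,
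for every item,
\[
\Phi_j\le e^{\psi_j(u)}+C\pi\bigl(\sqrt\rho\,h_j+d^uh_j^2\bigr).
\]
By Proposition~1(a), $e^{\psi_j(u)}\ge c$, and each discarded item has
$-\psi_j(u)\le C\pi\rho$. Take logarithms, sum over $S$, and use
$\sum_jh_j\le C\sqrt{J/\pi}$, which follows from Cauchy--Schwarz:
\begin{align*}
\sum_{j\in S}\log\Phi_j
&\le\psi(u)+C\pi\rho|S^c|+C\pi\sqrt\rho\sum_jh_j+C\pi d^u\sum_jh_j^2\\
&\le-\Cobs_{k\ell}+C(\sqrt d+d^{1-\beta}).
\end{align*}
Insert this in \eqref{eq:markov}, sum over subjects and competing classes, take
expectations, and add $\sum_fP(\mathcal E_f^c)$. This proves \eqref{eq:upper}.
If $\Cobs_*\ge(1+\delta)\log n$, then Proposition~1(b) gives $d\ge c\log n$ and
$\sqrt d+d^{1-\beta}=o(\Cobs_*)$, so the bound tends to zero. \qed

\paragraph{Proof of Theorem 1(b).}
Choose $k\ne\ell$ with $\Cobs_{k\ell}=\Cobs_*$, and put
$\nu=\min\{n_k,n_\ell\}$ and $\omega=\sum_w\min\{P_k(w),P_\ell(w)\}$. Fix a
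vector in $\mathcal Z_n$ and select $\nu$ subjects from each of these two
classes. Rearranging the labels of the selected subjects gives a family
$\mathcal Z'\subseteq\mathcal Z_n$ of size
$\binom{2\nu}{\nu}\ge4^\nu/(n+1)$.

Whatever an estimator returns, at most $K!$ label vectors give it zero loss.
Summing over all observed data sets $\mat w=(w_1,\dots,w_n)$, we obtain for any
estimator, randomized or not,
\[
\sum_{\mat z\in\mathcal Z'}P_{\mat z}\{\err=0\}
\le K!\sum_{\mat w}\max_{\mat z\in\mathcal Z'}\prod_{i=1}^nP_{z_i}(w_i)
\le K!\Bigl[\sum_w\max\{P_k(w),P_\ell(w)\}\Bigr]^{2\nu}.
\]
The last step maximizes over each selected label separately, and each other
subject contributes a factor one. The bracket equals $2-\omega$. Dividing by
$|\mathcal Z'|$ gives
\[
\inf_{\mat z\in\mathcal Z_n}P_{\mat z}\{\err=0\}
\le K!\,(n+1)(1-\omega/2)^{2\nu}\le K!\,(n+1)e^{-\nu\omega},
\]
and Proposition~1(c) gives \eqref{eq:lower}. If $\Cobs_*\le(1-\delta)\log n$,
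then $d\le C\log n$ by Proposition~1(b). Hence
$\nu\omega\ge n^{\delta-o(1)}$, and the bound tends to zero. \qed

\section{Discussion}
\label{sec:discussion}

The proof shows where the cost of estimating the profiles comes from. Only two
properties of the fitted profiles enter the classification bound. Their
observation-weighted squared Hellinger error is bounded, and no fitted
probability is too small by more than a factor of order $d$. The linear term of
Lemma~3 then costs $\sqrt d$ in the exponent, and the quadratic term costs
$d^{u_*}$. The same Hellinger bound aligns the folds. Like the original proof,
ours needs operator-norm bounds without logarithmic factors. These are the only
concentration results that we apply to the training responses and masks, since
the column counts, the screening error, and the bound on the item centers
follow from them deterministically.

The converse gives somewhat more than the threshold. At a fixed relative margin
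$\delta$ below $\log n$, the minimax success probability is at most
$\exp(-n^{\delta-o(1)})$. By \eqref{eq:lower}, it still tends to zero when
$\Cobs_*\le\log n-C'\sqrt{\log n}$ with $C'$ large enough. The upper bound has
the same second-order term as in \citet{WangLiXu2026}, and we do not claim that
this term is sharp.

\appendix

\section{Proof of the information bounds}
\label{app:information}

\paragraph{Proof of Proposition 1.}
On the common support of $P_k$ and $P_\ell$, write
$\Lambda=\log(P_\ell/P_k)=\sum_j\Lambda_j$ as a sum over items. The tilted law
$Q_u=e^{-\psi(u)}P_k^{1-u}P_\ell^u$ is a product, and differentiation gives
$\psi_j'(u)=\E_{Q_u}\Lambda_j$ and
$\psi_j''(u)=\operatorname{Var}_{Q_u}\Lambda_j$. We have $\Lambda_j=0$ when
the response is missing. When the response $x$ is observed,
\eqref{eq:scales} gives $|\Lambda_j|\le C\rho/\rho_x\le C$. Tilting therefore
changes the probabilities for one item by bounded factors, and $Q_u$ gives the
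observed response $x$ probability at most $C\pi\rho_x$. Thus
\begin{equation}
0\le\psi_j''(u)\le C\sum_x\pi\rho_x(\rho/\rho_x)^2\le C\pi\rho,
\qquad 0\le\psi''(u)\le Cd .
\label{eq:curvature}
\end{equation}
Since $\psi_j(0)=\psi_j(1)=0$, this proves (a) and $\Cobs_{k\ell}\le Cd$. In
the other direction, \eqref{eq:separation} gives
\[
-\psi(1/2)\ge\sum_j\{1-e^{\psi_j(1/2)}\}
=\frac12\sum_j\pi_jh^2(\theta_{kj},\theta_{\ell j})\ge cd .
\]
So $\psi$ has an interior minimizer $u_*$, with $\psi'(u_*)=0$. Taylor's
formula at $u_*$, evaluated at the nearer endpoint, gives
$cd\le-\psi(u_*)\le Cd\min\{u_*,1-u_*\}^2$. This proves (b).

Under $Q_{u_*}$, the variable $\Lambda$ has mean zero and, by
\eqref{eq:curvature}, variance at most $Cd$. Also
$\min\{P_k,P_\ell\}=e^{-|\Lambda|}\max\{P_k,P_\ell\}
\ge e^{-|\Lambda|}P_k^{1-u_*}P_\ell^{u_*}$. Jensen's inequality now gives
\[
\sum_w\min\{P_k(w),P_\ell(w)\}
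\ge e^{\psi(u_*)}\,\E_{Q_{u_*}}e^{-|\Lambda|}
\ge\exp\bigl\{\psi(u_*)-\E_{Q_{u_*}}|\Lambda|\bigr\}
\ge\exp(-\Cobs_{k\ell}-C\sqrt d),
\]
which is (c). \qed

\section{Proofs of the training estimates}
\label{app:lemmas}

\subsection{Quoted results}
\label{app:tools}

\begin{enumerate}
\item[(Q1)] \citet[Theorems~1 and~4]{Hoeffding1963}. Draw $m$ elements
uniformly without replacement from a population in which a fraction $\alpha$ is
marked. For $t>0$, the marked fraction of the sample is at most $\alpha-t$ with
probability at most $e^{-2mt^2}$.

\item[(Q2)] \citet[Theorem~5.2]{LeiRinaldo2015}. Let $\mat W$ be the adjacency
matrix of a random graph on $v$ vertices with independent edges, each of
probability at most $b/v$, where $b\ge c_0\log v$ and $c_0>0$. For every $r>0$
there is a constant $C(r,c_0)$ such that
$\|\mat W-\E\mat W\|\le C(r,c_0)\sqrt b$ with probability at least $1-v^{-r}$.

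\item[(Q3)] \citet[Theorems~1.1 and~3.1]{ArthurVassilvitskii2007}. For any
finite list of points in Euclidean space, the expected inertia after D-squared
seeding of $K$ centers is at most $8(\log K+2)$ times the least inertia of a
partition into $K$ groups.
\end{enumerate}

\subsection{Proof of Lemma 1}

\paragraph{Norms, counts, and screening.}
By (Q1), every class has at least $\alpha_{\min}m/2$ members in $T$, except
with probability $Ke^{-cn}$. Given the split, $\mat Y^x$ is the off-diagonal
block of the adjacency matrix of a bipartite graph on $m+J\asymp n$ vertices.
Its edges are independent and have probabilities at most $C\pi\rho_x$. Since
$n\pi\rho_x\ge cd\ge c\log n$, (Q2) gives the first bound in
\eqref{eq:training} for both $x$, except with probability $Cn^{-2}$. Fix a
split and training data with these properties.

The entries of $\mat Y^x$ are zeros and ones, so each column sum is the squared
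length of that column:
\[
\sum_{i\in T}Y^x_{ij}\le2\|\mat E^x\|^2+2\sum_{i\in T}(\E Y^x_{ij})^2
\le Cn\pi\rho_x .
\]
Because $\mat\Omega=\mat Y^0+\mat Y^1$ on $T$, we also have
\[
|S^c|\,\pi^2/4\le\sum_j(\widehat\pi_j-\pi_j)^2
=m^{-2}\|\mathbf1^\top(\mat E^0+\mat E^1)\|^2\le C\pi .
\]
This proves \eqref{eq:training}. In particular $|S^c|\le Cn\rho/d=o(n)$, so
\eqref{eq:separation} applies to $S$ and the truncation rank is $K-1$. For
$j\in S$, the count bounds and $\widehat\pi_j\ge\pi/2$ give
$\widehat\pi_j\asymp\pi$ and $\widehat c_j\le C\rho$.

\paragraph{Low-rank approximation.}
The diagonal entries of $\mat D=\diag\{(\pi/\widehat\pi_j)^\gamma\}_{j\in S}$
are of order one. Since $\mat H\,\E\mat\Omega=0$,
\[
\pi^\gamma\widehat{\mat R}=\mat B+
\mat H\bigl[\mat E^1-(\mat E^0+\mat E^1)\diag(\widehat{\mat c})\bigr]_S\mat D,
\qquad \mat B=\mat H[\E\mat Y^1]_S\mat D .
\]
Hence $\|\pi^\gamma\widehat{\mat R}-\mat B\|
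\le C(\sqrt d+\rho\sqrt{n\pi})\le C\sqrt d$. The rows of $\mat B$ are constant
within classes and sum to zero, so $\mat B$ has rank at most $K-1$. By
\eqref{eq:separation}, rows from different classes are at distance at least
$\Delta$, where $\Delta^2=cn\pi^2\rho^2=cd^2/n$.

The matrix $\mat A=\pi^\gamma\mat U\mat\Sigma\mat V^\top$ is a best
approximation of rank at most $K-1$ to $\pi^\gamma\widehat{\mat R}$ in operator
norm. Thus $\|\mat A-\mat B\|\le2\|\pi^\gamma\widehat{\mat R}-\mat B\|$, and
\[
\|\mat A-\mat B\|_F^2\le2(K-1)\|\mat A-\mat B\|^2\le Cd .
\]

\paragraph{Rounding.}
Distances between rows of $\mat A$ are $\pi^\gamma$ times the distances between
rows of $\mat U\mat\Sigma$, so we may measure inertia on $\mat A$. The true
partition has inertia at most $\|\mat A-\mat B\|_F^2\le Cd$. By (Q3) and
Markov's inequality, one start has inertia above $d^{3/2}$ with probability at
most $Cd^{-1/2}$. The starts are independent given the data, so the retained
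partition has inertia at most $d^{3/2}$ except with probability $Cd^{-R_0/2}$.
Let $\mathcal E_f$ be the event that this holds together with the class-size
and norm bounds above.

Replace each row of $\mat A$ by the mean of its group to obtain
$\overline{\mat A}$. On $\mathcal E_f$ we have
$\|\overline{\mat A}-\mat B\|_F^2\le Cd^{3/2}$. Call subject $i$ accurate if
row $i$ of $\overline{\mat A}-\mat B$ has length less than $\Delta/2$. At most
$Cd^{3/2}/\Delta^2\le Cn/\sqrt d=o(n)$ subjects are not accurate, so every
class has at least $cn$ accurate members. Accurate subjects from different
classes cannot share a group mean. As there are $K$ classes and $K$ groups, the
accurate members of each class lie in a single group, with distinct groups for
distinct classes. Numbering the groups accordingly proves the lemma. \qed

\subsection{Proof of Lemma 2}

Fix $k$, let $\mat g$ be the indicator vector of $G_k$, and define the smoothed
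counts and their targets by
\[
N_j(x)=\frac12+\sum_{i\in G_k}Y^x_{ij},\qquad
\mu_j(x)=|G_k|\,\pi_jp_{kj}(x)\ge cn\pi\rho_x .
\]
Then
\[
N_j(x)-\mu_j(x)=(\mat g^\top\mat E^x)_j
+\Bigl[\frac12+\pi_j\sum_{i\in G_k}\{p_{z_ij}(x)-p_{kj}(x)\}\Bigr].
\]
The last sum has at most $Cn/\sqrt d$ nonzero terms, each of size at most
$C\rho$, so the bracket has size at most $C\sqrt d$. Moreover
$\|\mat g^\top\mat E^x\|^2\le n\|\mat E^x\|^2$, however $\mat g$ depends on the
data. By \eqref{eq:scales} and \eqref{eq:training},
\begin{equation}
\sum_j\Bigl\{\sqrt{N_j(x)}-\sqrt{\mu_j(x)}\Bigr\}^2
\le\sum_j\frac{\{N_j(x)-\mu_j(x)\}^2}{\mu_j(x)}
\le C\,\frac{n\|\mat E^x\|^2+Jd}{n\pi\rho_x}\le Cn .
\label{eq:root-counts}
\end{equation}

For nonzero vectors $\mat v$ and $\mat w$, inserting $\mat v/\|\mat w\|$ in the
triangle inequality gives
\[
\Bigl\|\frac{\mat v}{\|\mat v\|}-\frac{\mat w}{\|\mat w\|}\Bigr\|
\le\frac{\bigl|\|\mat w\|-\|\mat v\|\bigr|+\|\mat v-\mat w\|}{\|\mat w\|}
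\le\frac{2\|\mat v-\mat w\|}{\|\mat w\|}.
\]
Take $\mat v=(\sqrt{N_j(x)})_{x=0,1}$ and $\mat w=(\sqrt{\mu_j(x)})_{x=0,1}$.
Since $\widehat p_{kj}(x)=N_j(x)/\{N_j(0)+N_j(1)\}$, the left side is
$h(\widehat\theta_{kj},\theta_{kj})$, while
$\|\mat w\|^2=|G_k|\pi_j\ge cn\pi$. Squaring, summing over $j$, and using
\eqref{eq:root-counts} proves the first claim. For the second, $N_j(x)\ge1/2$
and \eqref{eq:training} give
\[
\frac{p_{kj}(x)}{\widehat p_{kj}(x)}
=p_{kj}(x)\Bigl\{1+\frac{N_j(1-x)}{N_j(x)}\Bigr\}
\le2+C\rho_x\,n\pi\rho_{1-x}\le Cd,
\]
because $\rho_0\rho_1=\rho$. \qed

\subsection{Proof of Lemma 3}

Put $s=\widehat q/q$ and $t=\widehat p/p\ge1/\lambda$. If $t\ge1/4$, then
$(s/t)^u\le\max\{1,s/t\}\le1+4|s-t|$. If $t<1/4$, then $(\sqrt t-1)^2\ge1/4$
and $(s/t)^u\le\lambda^u\max\{1,s\}\le\lambda^u\{2+2(\sqrt s-1)^2\}$. In
either case,
\[
(s/t)^u\le1+4\bigl(|t-1|+|s-1|\bigr)
+8\lambda^u\bigl\{(\sqrt t-1)^2+(\sqrt s-1)^2\bigr\}.
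\]
Multiply by $p^{1-u}q^u$. The left side becomes $p(\widehat q/\widehat p)^u$.
On the right, bound this factor by $\kappa p$ in the terms containing $t$ and
by $\kappa q$ in those containing $s$. \qed

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{AbbeBandeiraHall2016}
Abbe E, Bandeira AS, Hall G (2016) Exact recovery in the stochastic block
model. IEEE Trans Inf Theory 62:471--487

\bibitem[Abbe and Sandon(2015)]{AbbeSandon2015}
Abbe E, Sandon C (2015) Community detection in general stochastic block models:
fundamental limits and efficient algorithms for recovery. In: Proc 56th IEEE
Symposium on Foundations of Computer Science, pp 670--688

\bibitem[Arthur and Vassilvitskii(2007)]{ArthurVassilvitskii2007}
Arthur D, Vassilvitskii S (2007) k-means++: the advantages of careful seeding.
In: Proc 18th ACM--SIAM Symposium on Discrete Algorithms, pp 1027--1035

\bibitem[Cover and Thomas(2006)]{CoverThomas2006}
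Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley,
Hoboken

\bibitem[Gao et~al.(2017)]{GaoEtAl2017}
Gao C, Ma Z, Zhang AY, Zhou HH (2017) Achieving optimal misclassification
proportion in stochastic block models. J Mach Learn Res 18(60):1--45

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding W (1963) Probability inequalities for sums of bounded random
variables. J Am Stat Assoc 58:13--30

\bibitem[Lei and Rinaldo(2015)]{LeiRinaldo2015}
Lei J, Rinaldo A (2015) Consistency of spectral clustering in stochastic block
models. Ann Stat 43:215--237

\bibitem[Lei and Zhu(2017)]{LeiZhu2017}
Lei J, Zhu L (2017) Generic sample splitting for refined community recovery in
degree corrected stochastic block models. Stat Sin 27:1639--1659

\bibitem[L\"offler et~al.(2021)]{LofflerZhangZhou2021}
L\"offler M, Zhang AY, Zhou HH (2021) Optimality of spectral clustering in the
Gaussian mixture model. Ann Stat 49:2506--2530

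\bibitem[Lyu and Gu(2025)]{LyuGu2025}
Lyu Z, Gu Y (2025) Spectral clustering with likelihood refinement for
high-dimensional latent class recovery. arXiv:2506.07167

\bibitem[Massera and Sch\"affer(1958)]{MasseraSchaffer1958}
Massera JL, Sch\"affer JJ (1958) Linear differential equations and functional
analysis, I. Ann Math 67:517--573

\bibitem[Shannon et~al.(1967)]{ShannonEtAl1967}
Shannon CE, Gallager RG, Berlekamp ER (1967) Lower bounds to error probability
for coding on discrete memoryless channels. I. Inf Control 10:65--103

\bibitem[Wang et~al.(2026)]{WangLiXu2026}
Wang J, Li X, Xu X (2026) A sharp threshold for exact label recovery in
incomplete binary latent class models. arXiv preprint, November 2026

\bibitem[Wong and Shen(1995)]{WongShen1995}
Wong WH, Shen X (1995) Probability inequalities for likelihood ratios and
convergence rates of sieve MLEs. Ann Stat 23:339--362

\bibitem[Zhou and Li(2018)]{ZhouLi2018}
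Zhou Z, Li P (2018) Non-asymptotic Chernoff lower bound and its application to
community detection in stochastic block model. arXiv:1812.11269

\end{thebibliography}

\end{document}
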